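# Faster algorithms and conditional lower bounds for the 0–1 knapsack problem with group fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Knapsack Problem with Group Fairness, $n$ items are divided into $\ell$ classes, and the resource consumed by the packed items of each class must lie between two bounds. The algorithm of Malaguti, Paronuzzi and Santini solves the problem in time $O(ncH+\ell c^2)$, where $c$ is the capacity and $H$ is the largest upper bound. We give a randomised exact algorithm whose running time involves neither $c$ nor $H$. It takes time $\tilde O(nwh\kappa^{3/2}+w^4h^8)$, where $w$ and $h$ are the largest weight and resource consumption of an item, and $\kappa$ is the smaller of $h$ and the largest class size. We also give a deterministic $O(ncH)$ algorithm. Finally, assume that CNF satisfiability with $N$ variables and at most $2^{N^{1/10}}$ clauses of arbitrary width requires time $2^{N-o(N)}$. Then no exponent in the products $ncH$ and $nwh$ can be lowered. Under this assumption, the deterministic bound is optimal up to subpolynomial factors, and so is the first term of the randomised bound when $\kappa=n^{o(1)}$.

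**Keywords** Knapsack problems · Fairness · Dynamic programming · Proximity · Fine-grained complexity

## 1 Introduction

This paper studies how fast the 0–1 Knapsack Problem with Group Fairness (KPGF) can be solved to optimality. An instance has a capacity $c$ and $n$ items, divided into non-empty classes $J_1,\dots,J_\ell$. Item $j$ has a profit $p_j$, a weight $w_j$ and a resource consumption $h_j$. Class $k$ has bounds $\underline h_k\le\bar h_k$. All data are non-negative integers. We seek a most profitable set of items that fits in the knapsack and whose consumption in every class lies within the bounds. Patel et al. [22] introduced the cases $h_j=1$, $h_j=w_j$ and $h_j=p_j$, and Malaguti et al. [19] formulated the general problem.

Both works are motivated by participatory budgeting, in which the items are projects and the classes are, for example, districts. The budget and the district quotas grow with the size of the city, whereas the size of a single project need not. This suggests comparing algorithms through
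$$w=\max_j w_j,\qquad h=\max_j h_j,\qquad \kappa=\min\{h,\ \max_k|J_k|\},$$
as well as through $c$ and $H=\max_k\bar h_k$. In running times, each of these parameters is taken to be at least one.

The main complexity result of [19, Proposition 3.2] is an algorithm with running time $O(ncH+\ell c^2)$. The bound is printed there with $\max_k(\bar h_k-\underline h_k)$ in place of $H$. We read it with $H$, because the recursion also visits the resource levels below $\underline h_k$. Indeed, one class with equal bounds, unit weights and $c=n$ already encodes Subset Sum. Since $c$ can be of order $nw$ and $H$ of order $nh$, the bound can be cubic in $n$ even for small items.

We improve this result in three ways.

1. **Small items (Theorem 4.4).** A randomised algorithm solves the KPGF in time $\tilde O(nwh\kappa^{3/2}+w^4h^8)$, for any number of classes, capacity and bounds. For bounded $h$, which includes quotas on the number of items, this is $\tilde O(nw+w^4)$.
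2. **The original parameters (Proposition 3.1).** A simple change to the dynamic programme gives deterministic time $O(ncH)$.
3. **Lower bounds (Theorem 5.1 and Corollary 5.2).** Lowering an exponent in $ncH$ or $nwh$ would give an $O(2^{(1-\delta)N})$ algorithm, for some $\delta>0$, for CNF satisfiability with $N$ variables and at most $2^{N^{1/10}}$ clauses. This remains true if an arbitrary polynomial in $c$ and $H$ is added to the running time.

If no such satisfiability algorithm exists, these results determine the complexity of the KPGF in terms of $n$, $c$ and $H$ up to subpolynomial factors. They also determine its leading term in $n$, $w$ and $h$ when the resource consumptions or the class sizes are $n^{o(1)}$. In general a gap of $\kappa^{3/2}$ remains, and we do not claim that the term $w^4h^8$ is optimal.

Section 2 reviews related work. Section 3 reformulates the problem around a solution of its Lagrangian relaxation. Section 4 presents the algorithm for small items, Sect. 5 proves the lower bounds, and Sect. 6 lists open questions.

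## 2 Literature review

Patel et al. [22] give approximation algorithms, several of which may violate the constraints. Malaguti et al. [19] compute the best packing of each weight in each class and then solve a Multiple-Choice Knapsack Problem (MCKP). We know of no later improvement of their bound for the KPGF. Three neighbouring lines of work are relevant.

### 2.1 Knapsack problems with small items

The ordinary knapsack problem can be solved in time $O(n+w^3)$ [24] and $\tilde O(n+w^2)$ [5, 16], and subquadratic dependence on $w$ is now known [25]. These algorithms use proximity between greedy and optimal solutions [12]. Chen et al. [8], Bringmann [5] and Jin [16] sharpen proximity with additive combinatorics, and Sect. 4.2 follows this idea.

The closest result is the $O(n+w^4)$ algorithm of Pawlewicz [23] for the MCKP, which is the KPGF with all consumptions and bounds equal to one. His algorithm keeps only the best few classes for each weight change, as we do in Sect. 4.1. Applying it to the packings of [19] gives time $O(nWH+W^4)$, where $W$ bounds the weight of a whole packing. For large classes, $W$ can be as large as $c$.

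The additional difficulty in the KPGF is that a class can change in many items at once. We show that classes can be discarded by examining only exchanges of at most $2h$ items. We then show that few of the remaining classes can undergo many exchanges.

We also use three standard devices: random item orders [6, 14], random partitions [4], and simultaneous processing of equal items [2, 17].

### 2.2 Integer programmes with a similar structure

The KPGF is an $n$-fold integer programme with one linking constraint. The algorithm of Cslovjecsek et al. [11] therefore solves it in almost linear time multiplied by a polynomial in $w$ and $h$ of unspecified degree. Our starting point is the same strengthened relaxation as theirs. Our bound makes the factor that multiplies $n$ linear in $w$.

For a fixed number $d$ of constraints and coefficients at most $a$, Chen et al. [9] need time about $a^{2d+\varepsilon}$ after solving a linear programme; see also [10]. This is preferable for very few classes, but the KPGF has $d=\ell+1$.

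### 2.3 Lower bounds

Abboud et al. [1] proved tight bounds for Subset Sum, and for a disjunction of many Subset Sum instances, under the Strong Exponential Time Hypothesis. Bringmann et al. [7] treat several dimensions. That hypothesis concerns clauses of fixed width and was refuted in 2026, so these bounds cannot be imported.

Kundu et al. [18] list its analogue for unrestricted CNF formulas among the hypotheses not known to be false. We reduce directly from formulas of unrestricted width. Our assumption is somewhat stronger than theirs, because it limits the number of clauses.

From [1] we borrow the disjunction over partial assignments and the use of Behrend's convexity argument [3] to enforce consistency. The approximation of a disjunction by a Chebyshev polynomial is also classical [21].

## 3 Mathematical formulations

For a set $S$ of items, $p_S$, $w_S$ and $h_S$ denote its total profit, weight and consumption. The KPGF reads
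$$\max\{\,p_S:\ w_S\le c,\quad \underline h_k\le h_{S\cap J_k}\le\bar h_k\ \text{ for all }k\,\}.$$
We may assume $\bar h_k\le h_{J_k}$, by lowering the upper bound or detecting infeasibility. We count arithmetic operations. The notation $\tilde O$ hides factors polylogarithmic in $n$, $w$, $h$ and the largest profit.

### 3.1 Dynamic programming without packing enumeration

The term $\ell c^2$ in [19] comes from combining the tables of the classes. It disappears if each class starts from the table left by its predecessor.

**Proposition 3.1** *The KPGF can be solved deterministically in time $O(ncH)$.*

*Proof.* Process the items class by class. While processing class $k$, let $\zeta(W,R)$ be the largest profit of a set of processed items that has weight $W\le c$, meets the bounds of the earlier classes, and consumes $R\le\bar h_k$ in class $k$. Initially $\zeta(0,0)=0$ and all other entries are $-\infty$. Item $j$ produces the table
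$$\zeta'(W,R)=\max\{\zeta(W,R),\ p_j+\zeta(W-w_j,R-h_j)\}.$$
At the end of the class, replace $\zeta(W,0)$ by $\max_{\underline h_k\le R\le\bar h_k}\zeta(W,R)$ and set the entries with $R>0$ to $-\infty$. The optimum is the largest final entry. Each of the $n+\ell$ updates takes time $O(cH)$. □

### 3.2 A formulation in terms of moves

Add to class $k$ exactly $\bar h_k-\underline h_k$ *slack items* of profit zero, weight zero and consumption one. There are at most $nh$ slack items in total. The symbols $n$ and $J_k$ continue to refer to the original items.

A *configuration* is a set of original and slack items that consumes exactly $\bar h_k$ in every class $k$. The feasible solutions are the original parts of the configurations of weight at most $c$.

Fix a configuration $A$ and a number $\lambda\ge0$. Define the *signed weight*, *signed consumption* and *cost* of an item by
$$(\omega_j,\eta_j,\gamma_j)=\pm(w_j,\ h_j,\ \lambda w_j-p_j),$$
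with the plus sign if $j\notin A$ and the minus sign if $j\in A$. A set $F$ is *balanced* if its signed consumption is zero in every class. Equivalently, the symmetric difference $A\triangle F$ is a configuration. We have
$$w_{A\triangle F}=w_A+\omega_F,\qquad p_{A\triangle F}=p_A+\lambda\omega_F-\gamma_F. \tag{1}$$

A *move* is a non-empty balanced set of at most $2h$ items of one class. By the weight of a move or balanced set we mean its signed weight. Put
$$\Delta=2hw,\qquad \mu=2\Delta,\qquad Q=2h\mu .$$
A move has weight in $[-\Delta,\Delta]$ and contains at most $2\kappa$ original items.

The next statement is the one-dimensional form of the Steinitz argument used in [12].

**Lemma 3.2** *Consider $s$ integers in $[-m,m]$ whose sum lies in $(-m,m]$.*

*(i) If no non-empty subsequence sums to zero, then $s\le 2m$.*

*(ii) If the sum is zero, the integers can be split in time $O(s+m)$ into zero-sum subsequences of at most $2m$ terms.*

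*Proof.* Append a non-positive term when the current sum is positive, and a non-negative term otherwise. If no such term remains, the partial sums move monotonically to the total. All partial sums therefore lie in $(-m,m]$, which contains $2m$ integers. In case (i) they are distinct. In case (ii), scan the terms and cut out a segment whenever a partial sum repeats. □

By (ii), every balanced set is a disjoint union of moves.

### 3.3 Anchors and proximity

We call $(A,\lambda)$ an *anchor* if $A$ maximises $p_A-\lambda w_A$ over all configurations and $0\le c-w_A\le\Delta$. Relative to an anchor, every balanced set has non-negative cost.

**Proposition 3.3** *In deterministic time $\tilde O(n\kappa h)$, one can prove infeasibility, find an optimal solution, or find an anchor.*

*Proof.* We first maximise $p_A-\lambda w_A$ for a given $\lambda$. This can be done separately in each class $k$.

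Put $q_j=p_j-\lambda w_j$. Sort the items of positive consumption, including slack items, by non-increasing $q_j/h_j$. Let $G$ be the longest prefix that consumes at most $\bar h_k$, together with the items that have $h_j=0$ and $q_j>0$. Then $0\le\bar h_k-h_G<h$. Moreover, for a suitable $\nu$, the set $G$ maximises $\sum(q_j-\nu h_j)$ over all subsets of the class.

Among the best subsets consuming exactly $\bar h_k$, if there are any, choose one closest to $G$. Undoing a part of its difference from $G$ with zero net consumption cannot decrease its value. Hence no non-empty such part exists. By Lemma 3.2(i), the difference has at most $2h$ items, of which at most $2\kappa$ are original.

A dynamic programme over the original items now suffices. Its state is the change in consumption, restricted to $[-2\kappa h,2\kappa h]$, and it accepts the final states that meet the class bounds. If no state is accepted, the instance is infeasible. Over all classes, this takes time $\tilde O(n\kappa h)$.

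If the maximiser for $\lambda=0$ has weight at most $c$, it is optimal. For $\lambda=1+\sum_jp_j$, a maximiser has minimum weight, so the instance is infeasible if that weight exceeds $c$. Otherwise, bisect between these two values. Maintain maximisers $A^+$ and $A^-$ at the endpoints with $w_{A^-}\le c<w_{A^+}$, and stop when the interval is shorter than $(nw)^{-2}$.

The function $\lambda\mapsto\max_A(p_A-\lambda w_A)$ is convex and piecewise linear. Its breakpoints have denominators at most $nw$, so the final closed interval contains exactly one. Both $A^+$ and $A^-$ are maximisers at that breakpoint, which is
$$\lambda=\frac{p_{A^+}-p_{A^-}}{w_{A^+}-w_{A^-}}.$$

Split $A^-\triangle A^+$ into moves relative to $A^-$. Their costs are non-negative and sum to zero, so all are zero. Apply them one at a time, stopping just before the weight first exceeds $c$. The resulting configuration forms an anchor with $\lambda$. □

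**Proposition 3.4** *Let $(A,\lambda)$ be an anchor, and suppose that the KPGF has a unique optimal solution. There is a family $\mathcal U^*$ of at most $\mu$ disjoint moves of non-zero weight whose union $F^*$ makes $A\triangle F^*$ optimal. In particular, $|F^*|\le Q$. Moreover:*

**(E)** *No balanced set disjoint from $F^*$ has the same weight as a non-empty subfamily of $\mathcal U^*$ and at most its cost.*

*Proof.* Choose $F^*$ of minimum size such that $A\triangle F^*$ is an optimal configuration. Assume it is non-empty. Then $A$ is feasible but not optimal, so (1) gives $0<\omega_{F^*}\le c-w_A\le\Delta$.

Split $F^*$ into moves. A non-empty subfamily of total weight zero could be dropped without decreasing the profit, contradicting minimality. Thus each move has non-zero weight, and Lemma 3.2(i) bounds their number by $2\Delta$.

If (E) failed, we could replace the subfamily by the balanced set and obtain another optimal configuration. A move of non-zero weight contains an original item, so this would contradict uniqueness. □

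## 4 An algorithm for small items

We first make the optimum unique. Replace $p_j$ by $(10n^2+1)p_j+r_j$, where the $r_j$ are independent and uniform in $\{1,\dots,10n\}$. Every optimum for the new profits is an optimum for the old ones. By the isolation lemma [20], random weights from $\{1,\dots,R\}$ single out a unique heaviest member of any non-empty family of subsets of $n$ elements with probability at least $1-n/R$. The new optimum is therefore unique with probability at least $9/10$.

Next, apply Proposition 3.3. If it returns an anchor, we continue with the steps below. Their correctness analysis assumes uniqueness and refers to the fixed family $\mathcal U^*$. Their running times do not depend on this assumption.

### 4.1 Discarding classes

**Proposition 4.1** *In time $\tilde O(nwh\kappa^{3/2})$, one can retain at most $2\Delta\mu$ classes which, with probability at least $9/10$, contain $F^*$.*

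*Proof.* Put $L=\ln(20Q)$. In each class, process the original items in a uniformly random order. Compute the minimum cost of reaching each pair of signed weight and signed consumption, keeping only the states with
$$|\omega|\le2\kappa w,\qquad |\eta|\le 2h+2h\sqrt{\kappa L}. \tag{2}$$
At the end, accept the states whose consumption can be cancelled by slack items. For each weight $a$, this gives a value $g_k(a)$ that is either infinite or the cost of a balanced set of weight $a$ in class $k$. The total time is $\tilde O(nwh\kappa^{3/2})$.

Consider a move $U\in\mathcal U^*$ in class $k$. Its at most $2\kappa$ original items appear in random order. Their signed consumptions lie in $[-h,h]$. Their sum has absolute value at most $2h$, because the slack items of $U$ cancel it.

By Hoeffding's inequality for sampling without replacement [15], a given prefix sum deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(4\kappa h^2))$. Take $t=2h\sqrt{\kappa L}$. The moves of $\mathcal U^*$ have at most $Q$ non-empty prefixes in total. With probability at least $1-2Qe^{-L}=9/10$, all of them satisfy (2). In that event, $g_k(\omega_U)\le\gamma_U$ for every $U\in\mathcal U^*$ and its class $k$.

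For each $a\ne0$, retain the $\mu$ classes with the smallest finite values $g_k(a)$, or all classes with a finite value if there are fewer. Suppose that some $U\in\mathcal U^*$ lies in a discarded class. Then $\mu$ retained classes contain a balanced set of weight $\omega_U$ and cost at most $\gamma_U$. At most $\mu-1$ of these classes meet $F^*$, which contradicts (E). □

We use the following dynamic programmes on the retained classes. Items of a class with the same pair $(\omega_j,\eta_j)$ form a *type*, so a class has $O(wh)$ types. Sort each type by cost once.

The cheapest choice of $i$ items of a type has a cost that is convex in $i$. Adding a type to a table indexed by a box therefore amounts to a $(\min,+)$ convolution with a convex sequence on each line parallel to the type's vector. Such a convolution takes linear time [2, 17]. This gives two routines.

**(a)** *The cheapest move of every non-zero weight among the available items of a class can be found in time $O(w^2h^5)$.* Index the table by weight, consumption and cardinality. Every subset of a move lies in a box of size $O(\Delta)\times O(h^2)\times O(h)$.

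**(b)** *Given $\mu_k\ge1$, one can compute in time $O(\mu_k^2w^2h^4)$ a table of balanced sets of class $k$, indexed by weights $|a|\le\mu_k\Delta$, that are at least as cheap as any union of at most $\mu_k$ disjoint moves of the same weight.* Index the table by weight and consumption, in a box of size $O(\mu_k\Delta)\times O(\mu_kh^2)$. Items of type $(0,0)$ have non-negative cost and can be ignored.

### 4.2 Class-specific bounds on the number of moves

Using $\mu_k=\mu$ in (b) for every retained class would be wasteful. We show that much smaller bounds can be computed.

We need a theorem of Erdős and Graham [13]. If $0<a_1<\dots<a_u$ have greatest common divisor one and $u\ge2$, then every integer greater than $2a_{u-1}\lfloor a_u/u\rfloor-a_u$ is a non-negative integer combination of them.

**Lemma 4.2** *Let $\mathcal A$ be a set of $u\ge2$ integers in $(D/2,D]$, and let $\mathcal B$ be a multiset of at least $5D/u$ integers in the same interval. The sum of some non-empty submultiset of $\mathcal B$ is also a sum of at most $10D/u$ elements of $\mathcal A$, with repetitions allowed.*

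*Proof.* Let $d=\gcd\mathcal A$, so that $d\le D/u$. Take $\lceil4D/u\rceil+d-1\le5D/u$ elements of $\mathcal B$. Among them, choose a largest submultiset whose sum $s$ is divisible by $d$.

Any $d$ integers contain a non-empty subsequence with sum divisible by $d$. Hence at most $d-1$ of the elements are left out, and
$$2D^2/u<s\le5D^2/u.$$
The Erdős–Graham theorem, applied to $\mathcal A/d$, represents $s$ as a sum of elements of $\mathcal A$. Each exceeds $D/2$, so there are at most $10D/u$ terms. □

**Proposition 4.3** *After the types have been sorted, one can compute in time $\tilde O(w^4h^8)$ non-negative integers $\mu_k$, one for each retained class, such that*
$$\sum_k\mu_k^2=\tilde O(Q^2).$$
*If the retained classes contain $F^*$, then class $k$ contains at most $\mu_k$ moves of $\mathcal U^*$.*

*Proof.* Cover the non-zero weights by the $O(\log\Delta)$ intervals $\pm(D/2,D]$, where $D=\Delta2^{-i}\ge1$. We treat each interval $I$ separately. The *rate* of a move $U$ is $\gamma_U/|\omega_U|$.

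*Greedy selection.* A move in a retained class is *eligible* if:

- its weight lies in $I$;
- it is disjoint from the moves selected so far for $I$; and
- at most $Q$ of the selected moves have its weight.

Repeatedly select an eligible move of least rate, until none remains. The selected rates are non-decreasing.

Below, $x$ and $y$ range over the powers of two in $[1,\mu]$. A prefix of the selected sequence is *$y$-rich* if at least $10\mu/y$ different weights each occur at least $2hy$ times in it. Let $P_x$ be the shortest prefix that is $y$-rich for some $y\le x$. If there is none, let $P_x$ be the whole sequence. Let $Z_x$ be the union of the moves in $P_x$.

*The set $Z_x$ is small.* Without its last move, $P_x$ is not $y$-rich for any $y\le x$. We count its moves according to how often their weight occurs.

- Weights occurring fewer than $2h$ times contribute at most $2h\Delta\le Q$ moves.
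- For each $y<x$, weights occurring at least $2hy$ but fewer than $4hy$ times contribute at most $40h\mu=20Q$ moves.
- Weights occurring at least $2hx$ times contribute at most $10\mu(Q+1)/x$ moves.

Therefore
$$|Z_x|\le2h|P_x|=\tilde O(Q^2/x). \tag{3}$$

*Fewer than $x/2$ moves of $\mathcal U^*$ with weight in $I$ avoid $Z_x$.* Let $U$ be such a move. Suppose that $P_x$ contains $Q+1$ moves of weight $\omega_U$. The move $U$ was eligible when each was selected, so each costs at most $\gamma_U$. They are disjoint and $|F^*|\le Q$, so one of them avoids $F^*$. This contradicts (E).

Thus $U$ is still eligible after $P_x$ has been selected. It follows that $P_x$ is not the whole sequence, so it is $y$-rich for some $y\le x$. Also, the rate of $U$ is at least the rate $\tau$ of the last move of $P_x$.

At most $Q=2h\mu$ selected moves meet $F^*$. Hence at most $2\mu/y$ weights have $hy$ or more selected moves meeting $F^*$. By richness, there remain
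$$u\ge8\mu/y=16\Delta/y$$
weights that each have at least $hy$ moves in $P_x$ disjoint from $F^*$. Here $u\ge8$, $5D/u<x/2$ and $10D/u<hy$.

Suppose that at least $x/2$ moves of $\mathcal U^*$ with weight in $I$ avoid $Z_x$. Apply Lemma 4.2 to their absolute weights and to the absolute values of these $u$ weights. It gives a non-empty subfamily of $\mathcal U^*$ and a collection of moves of $P_x$, disjoint from $F^*$, with the same total weight $\pm s$. There are enough moves of each weight because $10D/u<hy$. The collection costs at most $\tau s$, while the subfamily costs at least $\tau s$. This contradicts (E).

*The bounds.* Let $z_{k,x}$ be the number of items of class $k$ in $Z_x$. The moves of $\mathcal U^*$ are disjoint, so at most $z_{k,x}$ of those in class $k$ meet $Z_x$. Consequently, class $k$ contains at most
$$\mu_{k,I}=\min\Big\{\mu,\ \min_x\big(\lfloor x/2\rfloor+z_{k,x}\big)\Big\}$$
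moves of $\mathcal U^*$ with weight in $I$.

If $\mu_{k,I}\ge x$, then $z_{k,x}\ge x/2$. By (3), this happens for only $\tilde O(Q^2/x^2)$ classes. Summing over the ranges $[x,2x)$ gives $\sum_k\mu_{k,I}^2=\tilde O(Q^2)$. Set $\mu_k=\sum_I\mu_{k,I}$. The Cauchy–Schwarz inequality gives the stated bound.

*Running time.* For each interval, run routine (a) on each of the $O(w^2h^2)$ retained classes, and keep the results in one heap per weight. After a selection, rerun it on the affected class. The routine takes the cheapest available items of each type, so one pointer per type records the available items.

Over all intervals, at most $2\Delta(Q+1)=O(w^2h^3)$ moves are selected. The total time is $\tilde O(w^2h^3\cdot w^2h^5)$. □

### 4.3 Combining the classes

**Theorem 4.4** *There is a randomised algorithm for the KPGF with worst-case running time*
$$\tilde O\big(nwh\kappa^{3/2}+w^4h^8\big).$$
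*It always decides feasibility correctly. On a feasible instance it returns a feasible solution, which is optimal with probability at least $2/3$.*

*Proof.* Perturb the profits and apply Propositions 3.3, 4.1 and 4.3. Keep the $r\le2\Delta\mu$ classes with $\mu_k\ge1$. If there are none, return the anchor. Otherwise compute their tables with routine (b), in time
$$O\Big(w^2h^4\sum_k\mu_k^2\Big)=\tilde O(w^4h^8).$$

Give each class an independent random binary label of length $d=\lceil\log_2(10r^2)\rceil$. The labels are distinct with probability at least $19/20$. If they are not, return the anchor.

The prefixes of the labels form a binary tree whose leaves are the classes. For a node $v$ of depth $i$, put
$$b_v=4\mu2^{-i}+4L'\max_{k\text{ below }v}\mu_k ,$$
where $L'$ is a sufficiently large constant multiple of $\log(2wh)$. Compute a table at each internal node by $(\min,+)$ convolution of the tables of its children, keeping only the weights $|a|\le b_v\Delta$.

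At the root, choose a weight $a\le c-w_A$ that maximises $\lambda a$ minus the stored cost, and recover the corresponding set. Every finite entry represents a balanced set, and the entry of weight zero is finite. By (1), the output is feasible.

For optimality, let $m_k\le\mu_k$ be the number of moves of $\mathcal U^*$ in class $k$. For a power of two $x$, let $n_x$ be the number of classes with $x\le m_k<2x$. Then $\sum_xxn_x\le\mu$.

By the Chernoff bound, more than $2n_x2^{-i}+L'$ of these classes have a given prefix of length $i$ with probability at most $e^{-L'/3}$. There are polynomially many choices, in $wh$, of the prefix and of $x$. With probability at least $19/20$, none of these events occurs.

In that case, let $m$ be the largest $m_k$ below a node $v$ of depth $i$. The number of moves of $\mathcal U^*$ below $v$ is at most
$$\sum_{x\le m}2x\,(2n_x2^{-i}+L')\le4\mu2^{-i}+4L'm\le b_v .$$
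The weight of the part of $F^*$ below $v$ is therefore never truncated. By induction, the root stores at weight $\omega_{F^*}$ a cost of at most $\gamma_{F^*}$, and the output is optimal. The total failure probability is at most $1/10+1/10+1/20+1/20<1/3$.

Node $v$ takes time $O(b_v^2\Delta^2)$. There are at most $2^i$ nodes of depth $i$, and they contain disjoint sets of classes. At each depth,
$$\sum_vb_v^2=\tilde O\Big(\mu^2+\sum_k\mu_k^2\Big)=\tilde O(Q^2).$$
The tree therefore takes time $\tilde O(Q^2\Delta^2)=\tilde O(w^4h^6)$. Adding the times of the earlier steps proves the theorem. □

Repeating the algorithm and keeping the best output reduces the error probability exponentially. The algorithm also applies when the profits, such as numbers of votes, are smaller than the weights.

**Corollary 4.5** *Let $p=\max\{1,\max_jp_j\}$. The KPGF can be solved with bounded error in time $\tilde O(nph\kappa^{3/2}+p^4h^8)$.*

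*Proof.* To decide whether profit $z$ is attainable, maximise the weight of the unpacked items. Their profit must be at most $\sum_jp_j-z$, and their consumption in class $k$ must lie in $[h_{J_k}-\bar h_k,\ h_{J_k}-\underline h_k]$. This is a KPGF with weights and profits interchanged. Profit $z$ is attainable exactly when this instance is feasible with optimum at least $\sum_jw_j-c$. Use binary search on $z$, repeating each call to control the error. □

## 5 A conditional lower bound

We encode an assignment of a formula in three parts. The first chooses a class, the second is carried by the weight, and the third by the resource. Auxiliary notation in this section is independent of Sects. 3 and 4.

**Theorem 5.1** *Fix rationals $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$ with sum one. Given a CNF formula with $N$ variables and $M\le2^{N^{1/10}}$ clauses, one can construct in time $2^{\alpha_1N+o(N)}$ a KPGF instance whose optimal value determines whether the formula is satisfiable. The instance has*
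$$n=2^{\alpha_1N+o(N)},\qquad w\le c=2^{\alpha_2N+o(N)},\qquad h=H=2^{\alpha_3N+o(N)}.$$
*Its classes have $2^{o(N)}$ items, and its profits have $O(N)$ bits.*

*Proof.* We may assume that $N$ is large and $M\ge1$. Put
$$D=\lceil N^{1/6}\rceil,\qquad X=2^{\lceil N^{1/2}\rceil},\qquad b=D\log_2X.$$
After adding unused variables, divide the variables into a leading part of $\lceil\alpha_1N\rceil$ variables and blocks of $b$ variables. There are $\lceil\alpha_2N/b\rceil$ *weight blocks* and $\lceil\alpha_3N/b\rceil$ *resource blocks*. Their total number is $B=\Theta(N^{1/3})$.

Create one class for each assignment $y$ of the leading part. The classes differ only in their profits.

*Items.* Let $q=\lceil\sqrt B\log_2(8M)\rceil=O(N^{4/15})$. A *group* is a non-empty set of at most $q$ blocks. Each block belongs to the same number $m\le2^B$ of groups. Let $K\le2^{B+1}$ be the number of groups plus $B$.

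View an assignment of a block as a vector $z\in\{0,\dots,X-1\}^D$, and put
$$e(z)=(1,\ z,\ \|z\|^2),\qquad \mathbf u=(1,X,\dots,X,DX^2).$$
We first describe items as non-negative integer vectors, with $D+3$ coordinates for each block.

- For each block $i$ and assignment $z$ of it, a *choice item* has entries $(m(\mathbf u-e(z)),\,1)$ on block $i$.
- For each group $g$ and assignment $v=(v_i)_{i\in g}$, a *test item* has entries $(e(v_i),\,0)$ on each block $i\in g$.

All other entries are zero. Each class has $2^{O(qb+B)}=2^{o(N)}$ such items. Let $t$ be the vector with entries $(m\mathbf u,1)$ on every block.

An assignment $(z_1,\dots,z_B)$ of all blocks gives $K$ items that sum to $t$: its $B$ choice items and, for each group, the test item that agrees with it.

Conversely, suppose that a set of items of one class sums to $t$. The last coordinate of block $i$ forces exactly one choice item for that block, say with value $z_i$. The test items involving block $i$ then satisfy $\sum e(v_i)=m\,e(z_i)$. There are thus exactly $m$ of them, and
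$$\sum\|v_i-z_i\|^2=m\|z_i\|^2-2m\|z_i\|^2+m\|z_i\|^2=0.$$
Every chosen test item therefore agrees with $(z_1,\dots,z_B)$. Each group has only one such item, and block $i$ belongs to exactly $m$ groups, so every group is represented. The sets that sum to $t$ thus correspond exactly to the assignments of the blocks.

*Weights and resources.* Give each coordinate a radix equal to one plus $K$ times its largest entry among the items. For a vector $a$, read the coordinates of the weight blocks as a mixed-radix number $\phi_1(a)$, and those of the resource blocks as $\phi_2(a)$. Let $\Lambda_1$ and $\Lambda_2$ be the corresponding products of radices. Adding at most $K$ items produces no carry.

A block uses between $b$ and $b+O(DB+\log X)=b+O(N^{1/2})$ bits. Hence
$$\log_2\Lambda_1=\alpha_2N+o(N),\qquad \log_2\Lambda_2=\alpha_3N+o(N).$$

An item with vector $a$ receives weight $\Lambda_1+\phi_1(a)$ and consumption $\Lambda_2+\phi_2(a)$. Set
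$$c=K\Lambda_1+\phi_1(t),\qquad \underline h_k=\bar h_k=H=K\Lambda_2+\phi_2(t).$$
Finally, add to each class an *idle item* of weight zero, profit zero and consumption $H$.

A feasible solution takes from each class either the idle item alone or a set of other items that consumes $H$. Such a set has at most $K$ items, since $H<(K+1)\Lambda_2$. There are then no carries, so it has exactly $K$ items and its sum agrees with $t$ on the resource blocks.

Its weight is at least $K\Lambda_1>c/2$, so at most one class is not idle. Its weight equals $c$ exactly when its sum also agrees with $t$ on the weight blocks. The feasible solutions of weight $c$ therefore correspond exactly to the complete assignments $(y,z_1,\dots,z_B)$.

*Profits.* Let $T_q$ be the Chebyshev polynomial of degree $q$. Put $E=(B-1)^q$ and
$$\Psi(s)=E\,T_q\!\left(\frac{B+1-2s}{B-1}\right).$$
This polynomial has integer coefficients, and $|\Psi(s)|\le E$ for $1\le s\le B$. For $x\ge1$ we have $T_q(x)\ge\frac12(x+\sqrt{x^2-1})^q$, so
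$$\Psi(0)\ge\tfrac12E\,(1+2/\sqrt B)^q\ge4ME.$$
Write $\Psi(s)=\sum_{r=0}^q\tau_r\binom sr$. The finite differences $\tau_r$ are integers of absolute value $2^{o(N)}$.

In class $y$, say that a block *serves* a clause if the block's assignment satisfies it. The first block also serves every clause satisfied by $y$. Give the test item $(g,v)$ the bonus
$$\pi_{g,v}=-\tau_{|g|}\cdot\#\{\text{clauses served, under }v,\text{ by every block of }g\}.$$
Choice items have bonus zero.

If a complete assignment has $s_C$ blocks serving clause $C$, its total bonus is
$$-\sum_C\sum_{r=1}^q\tau_r\binom{s_C}{r}=M\tau_0-\sum_C\Psi(s_C).$$
For a satisfying assignment, all $s_C\ge1$, so $\sum_C\Psi(s_C)\le ME$. For any other assignment, some $s_C$ is zero and the sum is at least $3ME$.

Let $\Gamma=1+2K\max_j|\pi_j|$, and give every non-idle item $j$ the profit $\Gamma w_j+\pi_j>0$. Any feasible solution of weight $c$ is then more profitable than every lighter one. The formula is satisfiable exactly when the optimal value is at least
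$$\Gamma c+M\tau_0-ME.$$
The size and time bounds follow from the construction. □

If positive weights are required, give the idle items weight one and add $\ell-1$ to the capacity. The argument and the value of $w$ are unchanged. The estimate of $c$ is preserved when $\alpha_1\le\alpha_2$.

**Corollary 5.2** *Let $e_1,e_2,e_3,d\ge0$ be constants with $e_1\le1$ and $\min\{e_1,e_2,e_3\}<1$. Suppose that the KPGF can be solved in time*
$$\tilde O\big(n^{e_1}c^{e_2}H^{e_3}+(cH)^d\big)\qquad\text{or}\qquad \tilde O\big(n^{e_1}w^{e_2}h^{e_3}+(wh)^d\big),$$
*even only for classes of size $n^{o(1)}$. Then, for some $\delta>0$, CNF satisfiability with $N$ variables and at most $2^{N^{1/10}}$ clauses can be decided in time $O(2^{(1-\delta)N})$. The implication also holds for bounded-error randomised algorithms.*

*Proof.* Choose positive rationals $\alpha_1,\alpha_2,\alpha_3$ with sum one such that
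$$e_1\alpha_1+e_2\alpha_2+e_3\alpha_3<1,\qquad d(\alpha_2+\alpha_3)<1.$$
If $e_1<1$, it suffices to take $\alpha_2$ and $\alpha_3$ small. If $e_1=1$, first choose their ratio so that $e_2\alpha_2+e_3\alpha_3<\alpha_2+\alpha_3$, and then scale them down. Apply Theorem 5.1. The factors hidden by $\tilde O$ are polynomial in $N$. □

The exponents in Theorem 5.1 are arbitrary, so time $(ncH)^{1-\varepsilon}$ is conditionally excluded for every polynomial relation between $n$, $c$ and $H$. The choice $\alpha_3=0$ likewise excludes time $\tilde O(nw^{1-\varepsilon}+w^d)$ when $h=n^{o(1)}$. This contrasts with the ordinary knapsack problem and the MCKP, for which time near-linear in $n$ plus a polynomial in $w$ suffices.

## 6 Conclusions

We have shown that the KPGF can be solved in deterministic time $O(ncH)$ and in randomised time $\tilde O(nwh\kappa^{3/2}+w^4h^8)$. Under the stated assumption on CNF satisfiability, the first bound is optimal up to subpolynomial factors, and so is the leading term of the second when $\kappa=n^{o(1)}$.

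The main open question is whether the factor $\kappa^{3/2}$ can be removed. It arises when we compute the cheapest move of every weight in a class. It also remains to lower the additive term and to derandomise the algorithm. Our results are theoretical, and we have not tested whether discarding classes as in Sect. 4.1 speeds up the solver of [19].
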